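\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf MINIMAX BANDWIDTH SELECTION}
\vspace{2pt}
\centerline{\large\bf FOR THE VOLATILITY FUNCTION,}
\vspace{2pt}
\centerline{\large\bf FROM LOCAL TO GLOBAL SMOOTHING}
\vspace{15pt}

\begin{quotation}
\noindent\textbf{Abstract:}
The bandwidth of a local linear volatility estimator can be optimized at a point, over a fixed interval, or over a window of intermediate length. Giordano and Parrella (2016) state that this optimal bandwidth can be estimated consistently in a nonparametric $ARCH(1)$ model. We find the exact minimax rate of the relative error. The result holds for every window length, every amount of tapering at the ends of the window, and every degree of smoothness of the volatility and of the marginal density. It applies to a class of mixing processes that need not be Markov and includes $GARCH(1,1)$ models. With the usual rectangular window the root-$n$ rate is never attained. With a fixed tapered window it is attained if and only if the volatility has smoothness at least $17/4$ and the density has smoothness at least $2$. We also give a selector that adapts to the smoothness of the volatility up to a logarithmic factor. Under the model assumptions of Giordano and Parrella it is strongly consistent uniformly over all windows, however short.

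\vspace{9pt}
\noindent\textbf{\textit{Key words and phrases:}} Nonparametric volatility estimation, bandwidth selection, minimax rates, mixing processes.
\end{quotation}

\section{Introduction}

Kernel methods protect the analysis of volatility against a wrong parametric form, at the price of choosing a bandwidth. For the local linear estimators of \cite{HT97,FY98}, the best choice depends on the unknown curvature of the volatility function, on the conditional fourth moment and on the marginal density.

Giordano and Parrella \cite{GP16} optimize the bandwidth over a window of length $a$ around the point of interest. This carries over to time series the \emph{global adaptive smoothing} (GAS) scheme that they studied for independent data in \cite{GP14}. Their main asymptotic result, Theorem 2, concerns the nonparametric $ARCH(1)$ model. It states that, at a fixed point, the ratio of a plug-in bandwidth to the optimal one tends to one, provided that $a_n\to a>0$, or that $a_n\to0$ and $na_n\to\infty$. Their confidence intervals and their test for symmetry rest on this theorem. It gives no rate for the ratio.

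More is known for purely global or purely local bandwidths. For an independent sample from a density of smoothness $s$, Bickel and Ritov \cite{BR88} showed that the integrated squared second derivative can be estimated with the optimal exponent $\min\{1/2,\,4(s-2)/(4s+1)\}$; see \cite{Fan91} for the white noise model. Hall and Marron \cite{HM91} derived lower bounds for bandwidth selection. Local plug-in rules are studied in \cite{Hall93}, boundary effects in \cite{Cheng97}, and density bandwidths under dependence in \cite{HLT95}. For regression with independent data, \cite{RSW95} gives rates for plug-in selectors and \cite{HF99} gives rates, up to root-$n$, for weighted integrals of squared derivatives. To our knowledge, three questions have remained open: i) how accurately a volatility bandwidth can be selected from dependent data; ii) how the answer changes between local and global smoothing; iii) what is lost because the window has sharp ends, or because the marginal density is rough.

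We answer these questions as follows. \emph{a}) Theorem \ref{thm1} gives upper and lower bounds that match up to constants, uniformly in the window. Its rate contains the Bickel--Ritov rate and the pointwise rates of \cite{Stone80} as special cases, and it identifies the exact cost of the ends of the window and of a rough density. \emph{b}) Theorem \ref{thm2} gives one selector that is nearly rate optimal without knowing $s$. Under the model assumptions of \cite{GP16}, it is also strongly consistent uniformly in the position and length of the window, with no condition on $na_n$. \emph{c}) Neither theorem requires the Markov property. The rates require a conditional eighth moment, while four moments suffice for consistency.

Several of our tools are borrowed. Sample splitting and random sign perturbations for quadratic functionals are used in \cite{BR88}. The use of several resolutions to cope with a rough design is in the spirit of \cite{RLTV08}. Adaptation relies on the method of Lepskii \cite{Lep90} and on medians over blocks \cite{NY83}.

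Section \ref{setup} sets out the model and the target. Section \ref{est} constructs the selector and states the minimax theorem. Section \ref{adapt} treats unknown smoothness, and Section \ref{concl} concludes. The Appendix lists the assumptions and contains the proofs.

\section{A nonparametric setup for volatility}\label{setup}

We observe $X_1,\dots,X_n$ from a stationary, exponentially $\beta$-mixing process with marginal density $f$. Put
\[
m_r(u)=E(X_t^r\mid X_{t-1}=u),\qquad m=m_2,\qquad g=m'',\qquad V=m_4-m^2 .
\]
When the conditional mean is zero, $m$ is the volatility function. The basic example is the $NARCH(1)$ model
\begin{equation}\label{narch}
X_t=m^{1/2}(X_{t-1})\,\varepsilon_t ,
\end{equation}
where the $\varepsilon_t$ are i.i.d., independent of the past, with mean zero and variance one.

A second example is the stationary $GARCH(1,1)$ process
\begin{equation}\label{garch}
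X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\alpha_0+\alpha_1X_{t-1}^2+\beta\sigma_{t-1}^2,
\end{equation}
with $\alpha_0,\alpha_1,\beta>0$ and $\alpha_1+\beta<1$. Theorem 1 of \cite{GP16} presents it as equivalent to a model of the form (\ref{narch}). The process does have a volatility function $m$, but it does not satisfy (\ref{narch}). This is why we work with a larger class.

Throughout, $J_0$ is a fixed compact interval and $J$ is the set of points within distance $1$ of it. Assumptions (a) in the Appendix are qualitative. Assumptions (b) require, in particular, that $m$ and $m_4$ have H\"older smoothness $s$ and that $f$ has H\"older smoothness $\gamma$ on $J$. We write $\PP(s,\gamma,\Lambda)$ for the class of processes that satisfy (a) and (b) with constant $\Lambda$.

\begin{proposition}\label{prop0}
In (\ref{garch}), let $\varepsilon_t$ have a positive bounded density $f_\varepsilon$ with bounded derivatives of all orders. Then $\{X_t\}$ has no representation (\ref{narch}), and
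\[
m(u)=\alpha_0+\alpha_1u^2+\beta\,\frac{E\{\sigma_0f_\varepsilon(u/\sigma_0)\}}{E\{\sigma_0^{-1}f_\varepsilon(u/\sigma_0)\}} .
\]
If $EX_t^4<\infty$ and $g$ has no zero in $J_0$, assumptions (a) hold. If also $EX_t^8<\infty$, then for every $s\ge2$ and $\gamma\ge0$ the process belongs to some $\PP(s,\gamma,\Lambda)$.
\end{proposition}

\subsection{The optimal bandwidth on a window}

A \emph{window} is a triple $w=(x,a,\ell)$ with
\[
I=[x-a/2,\,x+a/2]\subset J_0,\qquad 0\le a\le1,\qquad 0\le\ell\le a/4 .
\]
The bound $a\le1$ only fixes the unit of measurement. The number $\ell$ is the length of the taper. Fix a $C^\infty$ function $T:\mathbb R\to[0,1]$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The weight of the window is $\omega=\II_I$ if $\ell=0$, and otherwise
\[
\omega(u)=T\Big(\frac{u-x+a/2}{\ell}\Big)\,T\Big(\frac{x+a/2-u}{\ell}\Big).
\]
Let $d\lambda=a^{-1}\omega(u)\,du$ if $a>0$, and let $\lambda$ be the unit mass at $x$ if $a=0$. Define the functionals of variance and bias, and their ratio, by
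\[
A=\int V\,d\lambda,\qquad B=\int g^2f\,d\lambda,\qquad \theta=A/B .
\]
The asymptotic mean squared error of the local linear estimator, integrated against $f\,d\lambda$, is $R(h)=C_1^2Bh^4+C_2A/(nh)$, where $C_1$ and $C_2$ are known kernel constants. Its minimizer is
\begin{equation}\label{hw}
h_w=\Big\{\frac{C_2\,\theta}{4C_1^2\,n}\Big\}^{1/5}.
\end{equation}
For $\ell=0<a$ this is the GAS bandwidth $h_{I_x}$ of \cite{GP16}, whose normalization $\mu_X(I_x)$ cancels in the ratio. For $a=0$ it is their local bandwidth $h^{opt}(x)$.

\section{Nonparametric estimation of the bandwidth}\label{est}

Let $s\ge2$ and $\gamma\ge0$ be given. Put $b_0=n^{-1/(2s+1)}$, $\bar a=a\vee b_0$, $\bar\ell=\ell\vee b_0$ and
\[
b_1=(n\bar a)^{-1/(2s)},\qquad b_2=(n^2\bar a)^{-1/(4s+1)},\qquad b_3=n^{-1/(2\gamma+1)} .
\]
The pilot kernel $L$ is even, $C^\infty$ and supported in $[-1,1]$. It has integral one, and its moments of orders $1,\dots,\lceil s\vee\gamma\rceil+1$ vanish. Write $L_b(u)=L(u/b)/b$.

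Cut the sample into five consecutive blocks of $N+1=\lfloor n/5\rfloor$ observations, and discard the second and the fourth. Divide $J$ into $\lceil N^{1/2}\rceil$ equal cells. For $r=2,4$, let $\widehat m_r$ be the regressogram from the first block. On each cell it is the average of the $X_t^r$ for which $X_{t-1}$ lies in that cell, and it is zero on empty cells. Let $\widetilde m_2$ be the regressogram from the third block, and let $\widehat\mu$ be the empirical measure of the fifth. We estimate $A$ by
\[
\widehat A=\int\big\{L_{b_1}*\widehat m_4-(L_{b_1}*\widehat m_2)(L_{b_1}*\widetilde m_2)\big\}\,d\lambda .
\]

For $B$ we use three resolutions. Put $\widehat g_i=L_{b_i}''*\widehat m_2$ and $\widetilde g_i=L_{b_i}''*\widetilde m_2$ for $i=0,1,2$. Let $\chi$ be the weight of the window $(x,a,\bar\ell)$ if $a>4b_0$, and let $\chi=0$ otherwise. Define
\begin{equation}\label{Qhat}
\widehat Q=(\omega-\chi)\,\widehat g_0\widetilde g_0+\chi\big\{\widehat g_2\widetilde g_2+2\widehat g_0(\widetilde g_1-\widetilde g_2)\big\},
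\end{equation}
\[
\widehat B=\begin{cases}
\int\widehat g_0\widetilde g_0\,(L_{b_3}*\widehat\mu)\,d\lambda&\text{if $a\le4b_0$ and $a<b_3$},\\[2pt]
a^{-1}\int\widehat Q\,d\widehat\mu&\text{otherwise.}
\end{cases}
\]
The first term of (\ref{Qhat}) treats the ends of the window at the coarse resolution $b_0$, and the second treats the interior at resolution $b_2$. The third recovers fine oscillations of $g$, which matter when $f$ oscillates with them.

Finally, let $\widehat\theta_s=\widehat A/\widehat B$ if both estimates are positive, and $\widehat\theta_s=1$ otherwise. The selector $\widehat h_w$ is (\ref{hw}) with $\widehat\theta_s$ in place of $\theta$. Its accuracy is described by
\[
r_n=r_E+r_Q+r_D+r_C,
\]
where
\begin{align*}
r_E&=\bar a^{-1}(n\bar\ell^{\,3})^{-1/2},& r_Q&=(n^2\bar a)^{-2(s-2)/(4s+1)},\\
r_D&=(n\bar a)^{-\{s-2+(\gamma\wedge2)\}/(2s)},& r_C&=\{n(a\vee b_3)\}^{-1/2}.
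\end{align*}
These terms come from the \emph{edges} of the window, the \emph{quadratic} part of $B$, the roughness of the \emph{design} density, and the \emph{count} of observations near $x$. We measure errors with the metric $d(y,y')=\min(1,|y-y'|)$.

\begin{theorem}\label{thm1}
Let $s\ge2$ and $\gamma\ge0$, and let $\Lambda\ge\Lambda_0(s,\gamma,J_0)$. There are positive constants $c_1,c_2,n_0$ such that, for all $n\ge n_0$ and all windows $w$,
\[
c_1r_n\le\inf_{\widetilde h}\sup_{\PP(s,\gamma,\Lambda)}E\,d\Big(\frac{\widetilde h}{h_w},1\Big)\le\sup_{\PP(s,\gamma,\Lambda)}E\,d\Big(\frac{\widehat h_w}{h_w},1\Big)\le c_2r_n .
\]
The infimum is over all positive measurable functions of the sample. If $\gamma\ge s$, then $r_n\le3(r_E+r_Q)$, and the lower bound already holds over the models (\ref{narch}) in the class that have standard normal errors.
\end{theorem}

The following cases are read off from the formula for $r_n$.

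\begin{corollary}\label{cor1}
Along a sequence of windows of lengths $a_n$, a selector that is consistent uniformly over $\PP(s,\gamma,\Lambda)$ exists if and only if $s>2$ and either $\gamma>0$ or $na_n\to\infty$. For a fixed window the minimax rate is $n^{-\varrho}$, where
\[
\varrho=\begin{cases}
\min\big\{\frac{s-2}{2s+1},\ \frac{\gamma}{2\gamma+1}\big\}&\text{if $a=0$ (local)},\\[4pt]
\min\big\{\frac{s-1}{2s+1},\ \frac{4(s-2)}{4s+1},\ \frac{s-2+\gamma}{2s}\big\}&\text{if $a>0$, $\ell=0$ (GAS)},\\[4pt]
\min\big\{\frac12,\ \frac{4(s-2)}{4s+1},\ \frac{s-2+\gamma}{2s}\big\}&\text{if $a>0$, $\ell>0$ (tapered)}.
\end{cases}
\]
Thus the minimax rate for the GAS bandwidth is always slower than $n^{-1/2}$. For a tapered window it is $n^{-1/2}$ if and only if $s\ge17/4$ and $\gamma\ge2$.
\end{corollary}

\begin{remark}
We have $R(yh_w)/R(h_w)=(y^4+4/y)/5$, which is $1+2(y-1)^2+O(|y-1|^3)$ near $y=1$. Hence $R(\widehat h_w)/R(h_w)=1+O_p(r_n^2)$ whenever $r_n\to0$.
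\end{remark}

\section{Bandwidth selection under unknown smoothness}\label{adapt}

We first define a coarse estimator $\check\theta$ from a sample of size $N$. Divide $J$ into $\lceil N^{1/10}\rceil$ equal cells. Let $\check f$ be the histogram, and let $\check m_r$ be the regressogram of the truncated responses $X_t^r\wedge N^{1/10}$. With $b=N^{-1/40}$, put
\[
\check\theta=\int(\check m_4-\check m_2^2)\,d\lambda\Big/\int(L_b''*\check m_2)^2\check f\,d\lambda ,
\]
or $\check\theta=1$ if either integral is not positive.

Fix $\gamma>0$ and $\bar s>2$, and take a kernel $L$ suitable for $(\bar s,\gamma)$. Let $k=2\lceil\log^2n\rceil+1$ and $n'=\lfloor n/(2k)\rfloor$. Extract $k$ blocks of length $n'$, separated by gaps of length $n'$. Let $\theta^\circ$ be the median of the $k$ values of $\check\theta$ computed on these blocks. For $s$ in the grid
\[
S=\{2+j/\lceil\log n\rceil:\ j\ge1\}\cap(2,\bar s],
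\]
let $\theta_s$ be the median of the $k$ values of $\widehat\theta_s$. Put $t(s)=r_{n'}\log n$, with $r_{n'}$ computed for $(s,\gamma,w)$, and
\[
\widehat s=\max\{s\in S:\ d(\theta_s,\theta_{s'})\le2t(s')\text{ for all }s'\in S,\ s'\le s\}.
\]
Let $\theta^*=\theta_{\widehat s}$ if $|\theta_{\widehat s}-\theta^\circ|\le1/\log n$, and $\theta^*=\theta^\circ$ otherwise. The selector $h_w^*$ is (\ref{hw}) with $\theta^*$ in place of $\theta$. It uses neither the true $s$ nor $\Lambda$.

\begin{theorem}\label{thm2}
The selector $h^*_w$ has the following properties.
\begin{itemize}
\item Under assumptions (a) alone, whatever $\gamma$ and $\bar s$ were chosen,
\[
\sup_w\,|h_w^*/h_w-1|\longrightarrow0\quad\text{almost surely}.
\]
\item If the process belongs to $\PP(s,\gamma,\Lambda)$ for some $s\in(2,\bar s]$ and some $\Lambda$, then along every deterministic sequence of windows
\[
|h_w^*/h_w-1|=O(r_n\log^3n)\quad\text{almost surely}.
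\]
\end{itemize}
\end{theorem}

\begin{remark}
The hypotheses on the model in Theorem 2 of \cite{GP16} imply our assumptions (a). Since $\theta$ is continuous in $a\ge0$ when $\ell=0$, the first statement gives all four limits of that theorem for $h_w^*$, without the condition $na_n\to\infty$. We make no claim about the neural network pilot used in \cite{GP16}, and our proofs use no result from that paper.
\end{remark}

\section{Conclusions}\label{concl}

We have determined how accurately the bandwidth of a local linear volatility estimator can be selected. The results are:
\begin{itemize}
\item the exact minimax rate for local, global and intermediate windows, in a class that contains both $NARCH(1)$ and $GARCH(1,1)$ processes;
\item a reason to taper the GAS window, since its sharp ends rule out the root-$n$ rate at every finite smoothness;
\item a selector that is nearly optimal for unknown $s$, and uniformly strongly consistent under four moments and two continuous derivatives.
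\end{itemize}
Two points are not settled here. We do not claim that the factor $\log^3n$ is sharp, although some loss from adaptation is unavoidable in the related density problem \cite{EL96}. Also, the lower bounds for $r_D$ and $r_C$ use Markov chains whose standardized errors are not i.i.d. For $\gamma<s$, the smaller model (\ref{narch}) might allow a faster rate.

\appendix
\section{Assumptions and Proofs}

Let $\FF_t=\sigma(X_j:j\le t)$, and let $\beta_X(q)$ be the $\beta$-mixing coefficients. For $\zeta>0$ and $j=\lceil\zeta\rceil-1$, the norm $\|F\|_{(\zeta)}$ is the sum of the suprema of $|F|,\dots,|F^{(j)}|$ and of the H\"older constant of order $\zeta-j$ of $F^{(j)}$. For $\zeta=0$ it is the supremum norm. For functions, $\|\cdot\|_p$ is the Lebesgue $L^p$ norm. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, on the window or on the member of the class. We always take $n$ large.

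\medskip\noindent\textbf{Assumptions (a)}
\begin{enumerate}
\item[(a1)] $\{X_t\}_{t\in\mathbb Z}$ is strictly stationary and $\beta_X(q)\le\Lambda e^{-q/\Lambda}$.
\item[(a2)] On $J$, the functions $f$, $m''$ and $m_4$ exist and are continuous, and $f\ge1/\Lambda$. On $J_0$, $V\ge1/\Lambda$ and $|g|\ge1/\Lambda$.
\item[(a3)] $\sup_{u\in J}E\{X_1^4\II(|X_1|>y)\mid X_0=u\}\to0$ as $y\to\infty$.
\end{enumerate}
Under assumptions (a1)--(a5) of \cite{GP16}, model (\ref{narch}) is geometrically ergodic \cite{HT97}, hence exponentially $\beta$-mixing \cite{NT82}. Moreover $m_4=m^2E\varepsilon_t^4$ with $1<E\varepsilon_t^4<\infty$. So our assumptions (a) hold on every $J_0$ on which $m''$ has no zero, which is the remaining condition on the model in their Theorem 2.

\medskip\noindent\textbf{Assumptions (b)}
\begin{enumerate}
\item[(b1)] On $J$, each of $\|m\|_{(s)}$, $\|m_4\|_{(s)}$, $\|f\|_{(\gamma)}$ and $\sup m_8$ is at most $\Lambda$.
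\item[(b2)] On $J$, the conditional law of $X_1$ given $\FF_0$ has a density bounded by $\Lambda$. The variable $W=E\{X_2^8\II(X_1\in J)\mid\FF_0\}$ satisfies $EW^{8/7}\le\Lambda$.
\end{enumerate}
For a Markov chain, $W$ is bounded by (b1). The weaker moment condition is what admits $GARCH$ processes.

We use two standard facts on mixing \cite{Dou94}.
\begin{enumerate}
\item[(M1)] The joint law of $j$ blocks at mutual distances at least $q$ is within $j\beta_X(q)$, in total variation, of the product of their laws.
\item[(M2)] If $U$ is $\FF_0$-measurable with $|U|\le1$, and $Y$ depends only on $(X_t)_{t\ge q}$, then $|\operatorname{Cov}(U,Y)|\lesssim\{\beta_X(q)\,EY^2\}^{1/2}$.
\end{enumerate}

Put $\nu=s-2$. Then $r_Q=b_2^{2\nu}$ and $r_D=b_1^{\nu+(\gamma\wedge2)}$. The identities $(b_0/b_1)^{2s}=\bar a/b_0$ and $b_2^{4s+1}=b_0^{2s+1}b_1^{2s}$, together with $b_0\le\bar\ell\le\bar a\le1$, give
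\begin{equation}\label{order}
b_1\le(b_0b_1)^{1/2}\le b_2\le b_0,\qquad (b_0/b_1)^2\le 1/b_0,
\end{equation}
\begin{equation}\label{order2}
n^{-1/2}\le(n\bar a)^{-1/2}=b_1^s\le\frac{b_1^s}{\bar a\bar\ell}\le r_E,\qquad b_0^{2\nu}\le n^{-1/2}\ \text{ if }\nu\ge\tfrac52 .
\end{equation}
If $a\le4b_0$, then $\bar\ell=b_0$ and $r_E\asymp b_0^\nu$.

The mass of $\lambda$ lies in $[1/2,1]$, so $A$ and $B$ are bounded away from zero and infinity. If $\widetilde h$ and $\widetilde\theta$ are related by (\ref{hw}), it follows that $d(\widetilde h/h_w,1)\asymp d(\widetilde\theta,\theta)$. It therefore suffices to study estimators of $\theta$.

\medskip\noindent\textbf{Proof of Proposition \ref{prop0}:}
We have $f(u)=E\{\sigma_0^{-1}f_\varepsilon(u/\sigma_0)\}>0$. Given $X_0=u$, the law of $\sigma_0$ has density $\sigma^{-1}f_\varepsilon(u/\sigma)/f(u)$ with respect to its marginal law. For even $r$ this gives
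\[
m_r(u)f(u)=E\varepsilon_1^r\cdot E\{(\alpha_0+\alpha_1u^2+\beta\sigma_0^2)^{r/2}\sigma_0^{-1}f_\varepsilon(u/\sigma_0)\},
\]
and $r=2$ is the stated formula.

Iterating (\ref{garch}) shows that $\sigma_1$ is $\FF_0$-measurable. If (\ref{narch}) held, then $\sigma_1^2=E(X_1^2\mid\FF_0)$ would be a function of $X_0$. Since $\beta>0$, so would $\sigma_0$. But the conditional law of $\sigma_0$ is equivalent to its marginal law, so $\sigma_0$ would be constant. By (\ref{garch}), $X_0^2$ would then be constant, a contradiction.

Since $\sigma_0^2\ge\alpha_0$, dominated convergence shows that $f$ is $C^\infty$, and that $m_r$ is $C^\infty$ if $EX_t^r<\infty$. Also $V\ge\alpha_0^2\Var(\varepsilon_1^2)>0$. The conditional density above is bounded uniformly in $u\in J$, which gives (a3). A $GARCH(1,1)$ process with $\alpha_1+\beta<1$ and a positive continuous error density is exponentially $\beta$-mixing \cite{CC02}. Finally, the density of $X_1$ given $\FF_0$ is at most $\|f_\varepsilon\|_\infty/\sigma_1$, and $\sigma_2\lesssim\sigma_1$ when $X_1\in J$. Hence $W\lesssim\sigma_1^7$, and (b2) holds if $EX_t^8<\infty$.\hfill$\Box$

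\medskip\noindent\textbf{Proof of Theorem \ref{thm1}, upper bound:}
If $s=2$, then $r_Q=1$ and there is nothing to prove. Let $s>2$. The loss is at most one and $r_n\ge n^{-1/2}$. By (M1) and Lemma \ref{lem2}, we may therefore take the three blocks to be independent, and replace each regressogram by its target outside the event $G$ of that lemma. This changes the risk by $O(1/n)$. Since
\[
d(\widehat\theta_s,\theta)\lesssim|\widehat A-A|+|\widehat B-B|,
\]
the bound follows from Propositions \ref{propB} and \ref{propA}. For a fixed kernel, all constants in their proofs are uniform in $s\in(2,\bar s]$.\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{thm1}, lower bound:}
We use the usual testing argument. Suppose that a law $P_0$ in the class is within total variation $1/2$ of a mixture of laws in the class. Suppose also that, under each of those laws, $\theta$ differs from $\theta(P_0)$ by at least $t$. Considering the event $\{|\widetilde\theta-\theta(P_0)|\ge t/2\}$ shows that every estimator has maximal risk at least $\min(1,t)/8$. We apply this to each of the four terms.

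\emph{A family of chains.} Let $\phi_v$ be the $N(0,v)$ density. Consider the transition densities
\[
p(u,y)=\phi_{m(u)}(y)+\rho(y).
\]
Here $m:\mathbb R\to[1/2,3]$ is smooth. The function $\rho$ is smooth and supported in $J$, its moments of orders $0,\dots,4$ vanish, and $|\rho|\le\frac12\min_{1/2\le v\le3}\phi_v$. We call this the chain $(m,\rho)$. It has conditional mean zero, volatility function $m$ and $V=2m^2$. For $\rho=0$ it is model (\ref{narch}) with normal errors.

Since $p(u,\cdot)\ge\phi_{1/2}/5$, the kernel contracts total variation by the factor $4/5$, which gives (a1). The stationary density is $f=\rho+\int\phi_{m(u)}f(u)\,du$. So $f$ is bounded below on $J$, and each derivative of $f-\rho$ is bounded by an absolute constant.

Fix a smooth $m_*:\mathbb R\to[1,2]$ equal to $1+\kappa u^2/2$ on $J$, where $\kappa>0$ is small and is chosen below. Let $f_*$ be the stationary density of $(m_*,0)$. If $\Lambda_0$ is large, then $(m_*+\delta,\rho)$ belongs to the class whenever $\|\delta\|_{(s)}$ and $\|\rho\|_{(\gamma)}$ are small enough. Below, these norms are $O(c)$, where $c$ is a small constant chosen after $\kappa$.

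Compare two chains with kernels $p_0,p_1$ and stationary densities $f_0,f_1$. Put $\Delta=\int f_0(u)(p_1-p_0)(u,\cdot)\,du$. From $f_1-f_0=\Delta+\int(f_1-f_0)(u)p_1(u,\cdot)\,du$ we get
\begin{equation}\label{pert}
\|f_1-f_0\|_1\le5\|\Delta\|_1,\qquad\|f_1-f_0-\Delta\|_\infty\lesssim\|\Delta\|_1 .
\end{equation}
If the chains differ only by a change $\delta$ in $m$, then $\|\Delta\|_1+\|\Delta\|_\infty\lesssim\|\delta\|_\infty$, so $\|f_1-f_0\|_\infty\lesssim\|\delta\|_\infty$.

In every comparison below, $\|\Delta\|_1\to0$ uniformly in the window. We may thus start both chains from $f_0$, at a cost $o(1)$ in total variation. For $(m_*,\rho_0)$ and $(m_*+\delta,\rho_1)$, the Kullback--Leibler divergence is then at most
\begin{equation}\label{KL}
n\iint f_0(u)\frac{(p_1-p_0)^2}{p_1}(u,y)\,dy\,du\lesssim n\big(\|\delta\|_2^2+\|\rho_1-\rho_0\|_2^2\big).
\end{equation}
If this is $O(c^2)$, Pinsker's inequality gives the required bound on total variation. The functionals of these two chains satisfy
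\begin{equation}\label{diff}
\begin{split}
B_1-B_0&=\int\{2\kappa\delta''+(\delta'')^2\}f_1\,d\lambda+\kappa^2\int(f_1-f_0)\,d\lambda,\\
A_1-A_0&=2\int(2m_*\delta+\delta^2)\,d\lambda .
\end{split}
\end{equation}

\emph{The term $r_E$.} Take a smooth $\psi$ supported in $[-1,1]$, with $\psi''>0$ on $[0,1)$. Let $u_0=x-a/2$ and $\epsilon=(n\bar\ell)^{-1/2}$, so that $\epsilon\le\bar\ell^{\,s}$ and $\epsilon\le r_E$. Compare $(m_*,0)$ with $(m_*+\delta,0)$, where
\[
\delta(u)=c\,\epsilon\,\psi\big((u-u_0)/(2\bar\ell)\big).
\]
Then (\ref{KL}) is $O(c^2)$, and $\delta''\ge0$ on $I$. On the interval $\ell\le u-u_0\le\min(a-\ell,3\bar\ell/2)$ we have $\omega=1$ and $\delta''\gtrsim c\epsilon\bar\ell^{-2}$. This interval has length at least $\min(a,\bar\ell)/2$. Hence $\int\delta''d\lambda\gtrsim c\epsilon/(\bar\ell\bar a)=cr_E$, and the same bound is immediate for $a=0$. As $B_0\asymp\kappa^2$, (\ref{diff}) gives
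\[
B_1/B_0-1\ge c\,r_E/(C\kappa)-Cc\epsilon,\qquad|A_1/A_0-1|\le Cc\epsilon,
\]
with $C$ independent of $\kappa$ and $c$. We now fix $\kappa$ small enough that $B_1/B_0-A_1/A_0\ge cr_E$. The two values of $\theta$ then differ by at least a constant times $r_E$.

If $a\le4b_0$, then $r_Q+r_D\lesssim b_0^\nu\lesssim r_E$. So for the next two terms we assume $a>4b_0$. Take a nonzero smooth $\psi$ supported in $[-1/2,1/2]$, with vanishing moments of orders $0,\dots,4$. Given $b\le b_0$, place $M=\lfloor a/(2b)\rfloor\asymp a/b$ non-overlapping copies $\psi_j=\psi((\cdot-u_j)/b)$ in the middle half of $I$, where $\omega=1$.

\emph{The term $r_D$.} By (\ref{order2}) we may assume $\gamma<2$. Let $b=b_1$, and compare $(m_*,\rho)$ with $(m_*+\delta,\rho)$, where
\[
\delta=cb^s\sum_j\psi_j,\qquad\rho=cb^{\gamma+2}\sum_j\psi_j'' .
\]
Then (\ref{KL}) is $O(c^2nab^{2s})=O(c^2)$. Integration by parts gives
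\[
\int\delta''f_1\,d\lambda=\frac1a\int\delta''\rho+\frac1a\int\delta\,(f_1-\rho)'' .
\]
The first term is of exact order $c^2b^{\nu+\gamma}=c^2r_D$, and the second is $O(b^s)$. In (\ref{diff}), the term in $(\delta'')^2$ is nonnegative and all remaining terms are $O(b^s)$. Since $b^s=o(r_D)$, the separation is at least a constant times $r_D$.

\emph{The term $r_Q$.} By (\ref{order}) and (\ref{order2}) we may assume $\nu<5/2$. Let $b=b_2$. Compare $(m_*,0)$ with the uniform mixture of the chains $(m_*+\delta_\tau,0)$, where
\[
\delta_\tau=cb^s\sum_j\tau_j\psi_j,\qquad\tau\in\{-1,1\}^M .
\]
Since $\int\psi=0$, we have $|\int\delta_\tau F|\lesssim ab^{s+1}\sup_I|F'|$ for smooth $F$. It follows that $\int\delta_\tau''f_1d\lambda=a^{-1}\int\delta_\tau f_1''$ and $A_1-A_0$ are $O(b^{s+1})$. Next expand $\phi_v(y)$ to first order in $v$, and apply the same bound with $F(u)=f_*(u)\,\partial_v\phi_v(y)|_{v=m_*(u)}$. This gives $\|\Delta\|_1+\|\Delta\|_\infty\lesssim b^{s+1}+b^{2s}$. By (\ref{pert}), $\|f_1-f_*\|_\infty\lesssim b^{s+1}$. On the other hand, $\int(\delta_\tau'')^2f_1d\lambda\asymp c^2b^{2\nu}$, and $2\nu<s+1$. So the separation is at least a constant times $r_Q$, for every $\tau$.

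It remains to bound the distance to the mixture. Start all chains from $f_*$, and let $\mathcal L_\tau$ be the likelihood ratio with respect to $(m_*,0)$. For two sign vectors put $\eta=\delta_\tau/m_*$ and $\widetilde\eta=\delta_{\tau'}/m_*$. A direct calculation gives
\[
\frac{\phi_{m_*(1+\eta)}\,\phi_{m_*(1+\widetilde\eta)}}{\phi_{m_*}}=e^{z}\phi_v,\qquad z=-\tfrac12\log(1-\eta\widetilde\eta),\qquad v=m_*\frac{(1+\eta)(1+\widetilde\eta)}{1-\eta\widetilde\eta}.
\]
Hence $E_*(\mathcal L_\tau\mathcal L_{\tau'})$ is the expectation of $\exp\sum_{t<n}z(X_t)$ under the chain $(v,0)$ started from $f_*$. Let $P$ be the transition operator of that chain and $f_v$ its stationary density. Put $\bar z=\int zf_v$ and $F=\sum_{i\ge0}P^i(z-\bar z)$. Then $\|F\|_\infty\lesssim\|z\|_\infty\lesssim b^{2s}$, and
\[
\sum_{t<n}\{z(X_t)-\bar z\}=\sum_{t<n}\{F(X_{t+1})-PF(X_t)\}+F(X_1)-F(X_n).
\]
Hoeffding's lemma, applied to these martingale differences, gives
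\[
E_*(\mathcal L_\tau\mathcal L_{\tau'})\le\exp\{(n-1)\bar z+O(nb^{4s}+b^{2s})\}.
\]
The function $z$ vanishes outside $I$, and $\|f_v-f_*\|_\infty\lesssim b^s$. Therefore
\[
(n-1)\bar z=\sum_j\xi_j\tau_j\tau_j'+O(nab^{3s}),\qquad \xi_j=\frac{n-1}2\,c^2b^{2s}\int\frac{\psi_j^2f_*}{m_*^2}.
\]
Now $\sum_j\xi_j^2\lesssim c^4n^2ab^{4s+1}=c^4$. Also $nab^{3s}=a^{1/2}b^{s-1/2}\to0$ and $nb^{4s}\le b_0^{2s-1}\to0$. Averaging over $\tau$ and $\tau'$ shows that the likelihood ratio of the mixture has second moment at most
\[
e^{o(1)}\prod_j\cosh\xi_j\le e^{Cc^4+o(1)}.
\]
For small $c$ the total variation distance is thus at most $1/2$.

\emph{The term $r_C$.} By (\ref{order2}) we may assume $a<b_0$, so that $b=a\vee b_3\to0$. Take a smooth $\psi$ supported in $[-1,1]$, equal to $1$ on $[-1/2,1/2]$, with vanishing moments of orders $0,\dots,4$. Compare $(m_*,0)$ with $(m_*,\rho)$, where $\rho=c\,r_C\,\psi((\cdot-x)/b)$. This is admissible because $r_C=(nb)^{-1/2}\le b^\gamma$, and (\ref{KL}) is $O(c^2)$. Here $\Delta=\rho$ and $A_1=A_0$. By (\ref{pert}) and (\ref{diff}),
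\[
B_1-B_0=\kappa^2c\,r_C\{\lambda(I)+O(b)\},
\]
which gives the required separation.

The maximum of the four terms is at least $r_n/4$, so the lower bound follows. If $\gamma\ge s$, then $r_D$ and $r_C$ are at most $(n\bar a)^{-1/2}\le r_E$. The constructions for $r_E$ and $r_Q$ have $\rho=0$, which proves the last assertion.\hfill$\Box$

\medskip\noindent\textbf{Proof of Theorem \ref{thm2}:}
We first study $\check\theta$ on one block of size $N$. For a cell $D$, consider the sample means of $\II(X_{t-1}\in D)$ and of $\II(X_{t-1}\in D)(X_t^r\wedge N^{1/10})$. By (M2), their variances are $O(N^{-4/5})$. Summing over the cells shows that the largest deviation from the expectation is $O_p(N^{-7/20})$. After division by the probability of the cell, it is $O_p(N^{-1/4})$.

Truncation changes $m_2$ by at most $N^{-1/10}m_4$. By (a3), it changes $m_4$ by $o(1)$ uniformly on $J$. Hence, uniformly on $J$,
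\[
\check m_2-m=O_p(N^{-1/10}),\qquad\check m_4-m_4=o_p(1),\qquad\check f-f=o_p(1).
\]
Uniformly on $J_0$, we then have $L_b''*\check m_2=L_b*g+O_p(N^{-1/20})=g+o_p(1)$. Therefore $\sup_w|\check\theta-\theta|=o_p(1)$. Under (b1) with $s>2$ and $\gamma>0$, every error above is polynomially small. In that case $\sup_w|\check\theta-\theta|=O_p(N^{-c})$ for some $c>0$.

Suppose that to each of the $k$ blocks we attach an event of probability at least $3/4$. By (M1) and Hoeffding's inequality, a majority of these events occur, except with probability at most
\begin{equation}\label{major}
e^{-k/8}+k\beta_X(n')=O(n^{-3}).
\end{equation}
A median lies in any interval that contains a majority of the values. The Borel--Cantelli lemma thus gives $\sup_w|\theta^\circ-\theta|\to0$ almost surely. Since $|\theta^*-\theta^\circ|\le1/\log n$ for every window, the first statement follows. Under the hypotheses of the second statement, the same argument shows that $\theta^\circ-\theta$ is almost surely polynomially small.

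Now let $s_*$ be the largest point of $S$ not exceeding the true $s$. For $s'\le s$ we have $\PP(s,\gamma,\Lambda)\subset\PP(s',\gamma,C\Lambda)$. The upper bound in Theorem \ref{thm1}, Markov's inequality and (\ref{major}) show that, almost surely for large $n$,
\[
d(\theta_{s'},\theta)\le t(s')\qquad\text{for all }s'\in S,\ s'\le s_* .
\]
Each term of $r_{n'}$ is nonincreasing in $s$, and hence so is $t$. It follows that $\widehat s\ge s_*$ and $d(\theta_{\widehat s},\theta)\le3t(s_*)$.

The logarithm of each term is Lipschitz in $s$ with constant $O(\log n)$, so $t(s_*)\lesssim t(s)$. Termwise comparison also gives $r_{n'}\le(n/n')r_n$. Hence $d(\theta_{\widehat s},\theta)=O(r_n\log^3n)$. This is polynomially small, so $\theta^*=\theta_{\widehat s}$ for all large $n$.\hfill$\Box$

\section{Supplementary results}

In this section assumptions (a) and (b) hold, and $s>2$.

\subsection{Preliminary results}

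\begin{lemma}\label{lem1}
Let $\varphi\in L^2(\mathbb R)$ vanish outside $J$. Let $Y_t$ be either $\varphi(X_{t-1})-E\varphi(X_0)$, or $\varphi(X_{t-1})\{X_t^r-m_r(X_{t-1})\}$ with $r\in\{2,4\}$. Then
\[
E\Big(\sum_{t=1}^NY_t\Big)^2\lesssim N\|\varphi\|_2^2 .
\]
\end{lemma}
\noindent\textbf{\textit{Proof:}}
Take $\|\varphi\|_2=1$. Then $EY_t=0$, and $EY_t^2\lesssim1$ by (b1). The conditional Cauchy--Schwarz inequality and (b2) give $|E(Y_2\mid\FF_0)|\lesssim(1+W)^{1/2}$. Put $H_q=E(Y_q\mid\FF_0)$ for $q\ge2$. By stationarity and Jensen's inequality, $E|H_q|^{16/7}\lesssim1$. By (M2) with $U=\operatorname{sign}H_q$, we have $E|H_q|\lesssim\beta_X(q-1)^{1/2}$. H\"older's inequality between these two bounds gives $(EH_q^2)^{1/2}\lesssim\beta_X(q-1)^{1/18}$. So the covariances $E(Y_0Y_q)=E(Y_0H_q)$ have a bounded absolute sum.\hfill$\Box$

\medskip
The next lemma shows that a fine regressogram estimates linear functionals with the same order of error as in a white noise model. No smoothness of $f$ is needed.

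\begin{lemma}\label{lem2}
There is an event $G$, determined by the first block, with $P(G^c)\lesssim1/n$ and the following property. For $r\in\{2,4\}$ put $e=(\widehat m_r-m_r)\II_G$. Then, for every square integrable $\Phi$ on $J$ with values in a separable Hilbert space,
\[
E\Big\|\int_J\Phi(u)e(u)\,du\Big\|\lesssim n^{-1/2}\Big(\int_J\|\Phi(u)\|^2du\Big)^{1/2}.
\]
\end{lemma}
\noindent\textbf{\textit{Proof:}}
Let $D_j$ be the cells and $p_j\asymp N^{-1/2}$ their probabilities. Write the number of regressors in $D_j$ as $Np_j(1+U_j)$, and let $G=\{\min_jU_j\ge-1/2\}$. Split the indices into residue classes modulo $q=\lceil N^{1/4}\rceil$. Within a class, the expected count of a cell is of order $N^{1/4}$. By (M1) and the binomial Chernoff bound,
\[
P(G^c)\lesssim N\beta_X(q)+qN^{1/2}\exp(-cN^{1/4})\lesssim1/n .
\]
Let $Z$ be the step function whose value on $D_j$ is
\[
Z_j=(Np_j)^{-1}\sum_t\II(X_{t-1}\in D_j)\{X_t^r-m_r(X_{t-1})\}.
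\]
Lemma \ref{lem1} gives $EZ_j^2+EU_j^2\lesssim N^{-1/2}$. Since $m_r$ is Lipschitz, on $G$ we have $e(u)=Z_j/(1+U_j)+O(N^{-1/2})$ for $u\in D_j$. Therefore
\[
E|e(u)-Z(u)\II_G|\le2E|Z_jU_j|+O(N^{-1/2})\lesssim N^{-1/2}.
\]
This remainder contributes at most a constant times $N^{-1/2}\int_J\|\Phi\|$, which satisfies the required bound.

For a scalar $\varphi$, let $\bar\varphi=p_j^{-1}\int_{D_j}\varphi$ on $D_j$. Then $\|\bar\varphi\|_2\lesssim\|\varphi\|_2$, and
\[
\int_J\varphi Z=N^{-1}\sum_t\bar\varphi(X_{t-1})\{X_t^r-m_r(X_{t-1})\}.
\]
By Lemma \ref{lem1}, $E(\int\varphi Z)^2\lesssim\|\varphi\|_2^2/N$. Summing over the coordinates of $\Phi$ in an orthonormal basis completes the proof.\hfill$\Box$

\medskip
From now on the three blocks are independent and each regressogram equals $m_r+e$, as arranged in the proof of Theorem \ref{thm1}. Only values within distance $1/2$ of $J_0$ enter the calculations. We multiply $m$, $m_4$ and $f$ by a fixed smooth cutoff, equal to one there and supported in $J$. Their H\"older norms may then be taken over $\mathbb R$.

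Put $g_i=L_{b_i}*g$, $\delta_i=g-g_i$, $\xi_i=\widehat g_i-g_i$ and $\widetilde\xi_i=\widetilde g_i-g_i$. Then $\|\delta_i\|_\infty\lesssim b_i^\nu$ and $\|g_i\|_{(\nu)}+\|\delta_i\|_{(\nu)}\lesssim1$. For $u\in I$ and deterministic $v\in L^2(I)$, Lemma \ref{lem2} gives
\begin{gather}
E|\xi_i(u)|\lesssim(nb_i^5)^{-1/2},\qquad E\|v\xi_i\|_2\lesssim(nb_i^5)^{-1/2}\|v\|_2,\label{noise1}\\
E\Big|\int v\xi_i\Big|\lesssim n^{-1/2}\|L_{b_i}''*v\|_2\lesssim n^{-1/2}b_i^{-2}\|v\|_2 .\label{noise2}
\end{gather}
For the second bound in (\ref{noise1}), take $\Phi(y)=v(\cdot)L_{b_i}''(\cdot-y)$. The same bounds hold for $\widetilde\xi_i$. By independence, they hold conditionally when $v$ depends on another block.

For bounded $F$ and $k\in\{2,3\}$, define
\[
[F]_{b,k}=\inf_{F_1\in C^k(\mathbb R)}\big\{\|F-F_1\|_\infty+b^k\|F_1^{(k)}\|_\infty\big\}.
\]
The choice $F_1=L_b*F$ shows that $[F]_{b,k}\lesssim b^\zeta\|F\|_{(\zeta)}$ for $0\le\zeta\le k$.

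\begin{lemma}\label{lem3}
For bounded $F$ and $H$,
\begin{equation}\label{prod}
[FH]_{b,k}\lesssim\|F\|_\infty[H]_{b,k}+\|H\|_\infty[F]_{b,k}.
\end{equation}
If $a>4b_0$ and $b\le b_0$, then
\begin{align}
\frac1a\Big|\int\chi F\,(g-L_b*g)\Big|&\lesssim\frac{b^{\nu+k}}{a\bar\ell^{\,k-1}}\|F\|_\infty+b^\nu[F]_{b,k},\label{osc1}\\
\frac{1}{a\sqrt n}\,\|L_b''*(\chi F)\|_2&\lesssim r_E\|F\|_\infty+b_1^sb^{-2}[F]_{b,2}.\label{osc2}
\end{align}
\end{lemma}
\noindent\textbf{\textit{Proof:}}
Comparison with $F_1=0$ shows that the infimum may be restricted to $\|F_1\|_\infty\le2\|F\|_\infty$. The Landau--Kolmogorov inequality states that
\[
\|F_1^{(j)}\|_\infty\lesssim\|F_1\|_\infty^{1-j/k}\|F_1^{(k)}\|_\infty^{j/k},\qquad 0<j<k.
\]
Together with Leibniz's rule and Young's inequality, it gives
\[
\|(F_1H_1)^{(k)}\|_\infty\lesssim\|F_1\|_\infty\|H_1^{(k)}\|_\infty+\|H_1\|_\infty\|F_1^{(k)}\|_\infty .
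\]
Approximating $FH$ by $F_1H_1$ proves (\ref{prod}).

Let $I_e$ be the union of the two end intervals of $I$ of length $\bar\ell$. We have $\chi=1$ on $I\setminus I_e$ and $\|\chi^{(k)}\|_\infty\lesssim\bar\ell^{-k}$. Hence
\begin{equation}\label{leib}
|(\chi F_1)^{(k)}|\lesssim\bar\ell^{-k}\|F\|_\infty\II_{I_e}+\|F_1^{(k)}\|_\infty\II_I .
\end{equation}
Write $\chi F=\chi F_1+\chi(F-F_1)$. Let $M=m$ if $k=2$, and let $M$ be an antiderivative of $m$ if $k=3$. Then $g-L_b*g=(M-L_b*M)^{(k)}$, and $\|M-L_b*M\|_\infty\lesssim b^{\nu+k}$. For (\ref{osc1}), integrate the first part by parts $k$ times and use (\ref{leib}). Bound the second part by $\|g-L_b*g\|_\infty\lesssim b^\nu$.

For (\ref{osc2}), use (\ref{leib}) with $k=2$ in the inequality
\[
\|L_b''*(\chi F)\|_2\lesssim\|(\chi F_1)''\|_2+b^{-2}\|\chi(F-F_1)\|_2 ,
\]
and recall that $(na)^{-1/2}=b_1^s$. In both cases, take the infimum over $F_1$.\hfill$\Box$

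\subsection{Rate for the functional of the bias}

\begin{proposition}\label{propB}
$E|\widehat B-B|\lesssim r_n$.
\end{proposition}
\noindent\textbf{\textit{Proof:}}
Since $(nb_0^5)^{-1/2}=b_0^\nu$, independence and (\ref{noise1}) give
\begin{equation}\label{point}
\sup_{u\in I}E|\widehat g_0(u)\widetilde g_0(u)-g^2(u)|\lesssim b_0^\nu .
\end{equation}

\emph{Short windows.} Let $a\le4b_0$, so that $b_0^\nu\asymp r_E$. If $a<b_3$, Lemma \ref{lem1} gives, for $u\in I$,
\[
E|L_{b_3}*\widehat\mu(u)-f(u)|\lesssim b_3^\gamma+(nb_3)^{-1/2}\lesssim r_C .
\]
If $a\ge b_3$, Lemma \ref{lem1} and two applications of (\ref{noise1}) give
\[
E\Big|\widehat B-\int\widehat g_0\widetilde g_0f\,d\lambda\Big|\lesssim\frac{E\|\omega\widehat g_0\widetilde g_0\|_2}{a\sqrt n}\lesssim(na)^{-1/2}=r_C .
\]
In both cases the claim follows from (\ref{point}) and independence.

Now let $a>4b_0$ and $\zeta=\min(\nu,\gamma,2)$. Then $\|g_if\|_{(\zeta)}\lesssim1$, and $b_1^{\nu+\zeta}\le r_Q+r_D$ by (\ref{order}). We split the error into five parts.

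\emph{1. The empirical measure.} By (\ref{noise1}) and (\ref{order}), $E\|\widehat Q\|_2\lesssim a^{1/2}\{1+(nb_1^5)^{-1}\}$. Since $1/n\le b_1^{2s}$, Lemma \ref{lem1} yields
\[
E\Big|\widehat B-\frac1a\int\widehat Qf\Big|\lesssim b_1^s+b_1^{3s-5}\le r_E+r_Q .
\]
It remains to compare $a^{-1}\int\widehat Qf$ with $B=a^{-1}\int\omega g^2f$.

\emph{2. The ends of the window.} If $\ell\ge b_0$, then $\omega=\chi$. Otherwise $\omega-\chi$ is supported on a set of length $2b_0$. By (\ref{point}), it contributes $O(b_0^{\nu+1}/a)=O(r_E)$.

\emph{3. The bias.} We have the identity
\[
g^2-g_2^2-2g_0(g_1-g_2)=-\delta_2^2+2g_0\delta_1+2\delta_0\delta_2 ,
\]
which must be integrated against $\chi f/a$. The first term contributes $O(r_Q)$. For the second, apply (\ref{osc1}) with $k=2$, $b=b_1$ and $F=g_0f$. This gives the bound $b_1^s/(a\bar\ell)+b_1^{\nu+\zeta}$, which is $O(r_n)$ by (\ref{order2}).

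If $\nu\ge5/2$, the third term is $O(b_0^{2\nu})=O(r_E)$ by (\ref{order2}). If $\nu<5/2$, then (\ref{prod}) gives $[\delta_0f]_{b_2,3}\lesssim b_2^\nu+b_0^\nu b_2^\zeta$. By (\ref{osc1}) with $k=3$, the contribution is at most a constant times
\[
\frac{b_0^\nu b_2^{\nu+3}}{a\bar\ell^{\,2}}+b_2^{2\nu}+b_0^\nu b_2^{\nu+\zeta}.
\]
The first summand is at most $b_2^{2\nu}(b_2/b_0)^{3-\nu}\le r_Q$. The last is at most $b_1^{\nu+\zeta}$, because $(b_2/b_1)^{\nu+\zeta}\le(b_0/b_1)^{2\nu}\le b_0^{-\nu}$ by (\ref{order}).

\emph{4. Terms linear in the noise.} These have the form $a^{-1}\int\chi fg_i\xi_j$, or the same with $\widetilde\xi_j$, where $i,j\in\{0,1,2\}$. By (\ref{noise2}) and (\ref{osc2}), their expected absolute values are at most a constant times
\[
r_E+b_1^sb_j^{\zeta-2}\le r_E+b_1^{\nu+\zeta}\le r_n .
\]

\emph{5. Terms bilinear in the noise.} Condition on the first block, apply (\ref{noise2}), and then apply (\ref{noise1}). This gives
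\[
\frac1aE\Big|\int\chi f\xi_i\widetilde\xi_j\Big|\lesssim n^{-1}a^{-1/2}b_i^{-5/2}b_j^{-2}.
\]
Only the pairs $(i,j)=(2,2),(0,1),(0,2)$ occur in (\ref{Qhat}). For the first, the bound equals $b_2^{2\nu}=r_Q$. For the other two it is at most $(b_0b_1)^\nu\le r_Q$, by (\ref{order}).\hfill$\Box$

\subsection{Rate for the functional of variance}

\begin{proposition}\label{propA}
$E|\widehat A-A|\lesssim(n\bar a)^{-1/2}\le r_E$.
\end{proposition}
\noindent\textbf{\textit{Proof:}}
Expand $\widehat A$ in the regressogram errors. By (b1), the deterministic part differs from $A$ by $O(b_1^s)$, and $b_1^s=(n\bar a)^{-1/2}$.

Each linear term has the form $\int F\,(L_{b_1}*e)\,d\lambda$, with $F$ deterministic and bounded. Young's inequality gives
\[
\|L_{b_1}*(F\lambda)\|_2\lesssim(a\vee b_1)^{-1/2}=\bar a^{-1/2}.
\]
By Lemma \ref{lem2}, these terms have expected absolute value $O((n\bar a)^{-1/2})$.

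Finally, Lemma \ref{lem2} gives $E|L_{b_1}*e(u)|\lesssim(nb_1)^{-1/2}$. By independence, the bilinear term has expected absolute value $O(1/(nb_1))$, and $1/(nb_1)\le b_1^{2s-1}\le b_1^s$.\hfill$\Box$

\end{document}
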